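# A Short Proof of the Optimal Bound for Top-$k$ Selection in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Li, Tao and Li (NIPS 2015) determined the cost of choosing $k$ out of $n$ Bernoulli arms so that, with probability $1-\delta$, every rank is correct up to a relative error $\epsilon$. The answer is $\Theta\big(\frac{n}{\epsilon^2\theta_k}\log\frac{k}{\delta}\big)$ samples in expectation, where $\theta_k$ is the unknown $k$-th largest mean. We give a short, self-contained proof of this result. The upper bound is attained by a single loop over a priority queue. It has no elimination rounds, no error schedule and no search for $\theta_k$, and its correctness follows from one union bound. The lower bound follows by averaging one linear inequality.

## 1 Introduction

Given $n$ coins of unknown biases, how many tosses does it take to find $k$ that are, rank by rank, almost as good as the best $k$? Cao et al. [1] answered this question for relative error. Our aim is a simpler proof of their answer.

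**Why Relative Error.** The applications in [1] are screening crowd workers and finding frequent patterns in a graph database. In the second, even the best candidates may succeed very rarely. A fixed additive tolerance then says little, and an algorithm has to adapt to a scale that it is not told.

### 1.1 Problem Formulation

**Multi-Armed Bandit.** The input is a set $B$ of $n$ arms. Each pull of arm $a$ gives an independent Bernoulli reward with unknown mean $\theta_a\in(0,1]$. A reward of 1 is a *success*. For $V\subseteq B$, let $\theta_i(V)$ be the $i$-th largest mean in $V$.

**Problem 1** [Top-$k$ Arm Selection ($k$-AS) [1]] *The parameters are $\epsilon\in(0,\frac14)$, $\delta\in(0,\frac1{48})$ and $k\le n/2$. A set $V$ of $k$ arms is a correct answer if*

$$\theta_i(V)\ge(1-\epsilon)\,\theta_i(B)\qquad\text{for } i=1,\dots,k.$$

*An algorithm solves the problem if, on every instance, it outputs a correct answer with probability at least $1-\delta$.*

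Algorithms may be randomized. The *cost* of a run is its number of pulls.

### 1.2 Previous Results

**Upper Bound.** Sheng et al. [16] obtained expected cost $O\big(\frac{n}{\epsilon^2\theta_k(B)}\log\frac n\delta\big)$. The main theorem of Cao et al. [1, Theorem 1] replaces $\log\frac n\delta$ by $\log\frac k\delta$, and theirs is the only earlier proof of it that we know. Their algorithm ME-AS tries the guesses $\frac12,\frac14,\dots$ for $\theta_k(B)$. For each guess it runs median elimination [5], samples the survivors uniformly, and tests the guess. The proof follows all $k$ ranks through the elimination rounds and sums the errors and costs of those rounds. It then shows that the guessing stops neither too early nor too late.

Other optimal algorithms are known for an *additive* error $\epsilon'$ [7, 9, 10, 11], and the one in [9] has a rank-by-rank guarantee. These results do not imply the theorem. Setting $\epsilon'=\epsilon\,\theta_k(B)$ requires knowing $\theta_k(B)$, and it gives the factor $1/\theta_k(B)^2$ in place of $1/\theta_k(B)$.

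**Lower Bound.** Theorem 2 of [1] shows that the upper bound is tight. Its proof, adapted from [11], restricts attention to typical histories and estimates a likelihood ratio on each of them.

### 1.3 Our Results

We prove both bounds for the whole parameter range of Problem 1. Theorem 1 of [1] is phrased in terms of ME-AS. We obtain the same guarantee and the same order of expected cost from a different algorithm, and this change is the source of the simplification. The further results of [1], on average means and on hidden bipartite graphs, are not treated here.

Table 1: What the two proofs of the upper bound require

| | Cao et al. [1] | This paper |
|---|---|---|
| Algorithm | three procedures, with rounds nested inside guesses | one loop |
| Parameters | schedules $\epsilon_\ell,\delta_\ell,\mu_\ell$ | set once |
| Unknown $\theta_k(B)$ | guessed and tested | never estimated |
| Correctness | induction over rounds, counting of misleading arms, final sampling stage | one union bound |
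| Expected cost | series over rounds, guesses and late stops | product of two independent variables |
| Imported facts | Chernoff bounds and two lemmas of [16] | Ville's inequality and Wald's identity |

**Upper Bound.** The *price* of an arm is an optimistic estimate of its number of pulls per success. We always pull the cheapest arm, and accept an arm once it has enough successes. Counting successes makes the rule adapt to the scale of the means by itself.

An acceptance is expensive, because it must survive a union bound over all $n$ arms. The only danger is therefore that many nearly tied arms all come close to being accepted. To prevent this, we give a small discount to about $\sqrt{nk}$ random arms. Any arm without a discount that ranks below $k$ typical discounted arms is soon priced out, even if its mean equals theirs. Only $O(\sqrt{nk})$ arms escape this argument in expectation, and we can afford to run all of them to acceptance.

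**Lower Bound.** We keep the instances and the counting argument of [1, 11]. The likelihood estimates are replaced by the standard method of expected log-likelihood ratios (see [13]). This part is shorter than the original, but it contains no new idea.

## 2 Top-$k$ Arm Selection

Algorithm 1 gives the whole method, which we call *Priority-Queue Arm Selection* (PQ-AS). Appendix B contains the proofs.

**Algorithm 1:** PQ-AS

1. **input:** $B,\epsilon,\delta,k$
2. $\eta=\epsilon/5$, $\;L=\ln\frac{2k}{\delta}$, $\;h=L/\eta$, $\;R=\big\lceil\frac{2}{\eta^2}\ln\frac{2n}{\delta}\big\rceil$, $\;p=\sqrt{k/n}$;
3. *discount* each arm independently with probability $p$; set $c_a=1-2\eta$ if $a$ is discounted, and $c_a=1$ otherwise;
4. $V=\emptyset$, and $N_a=S_a=0$ for every arm $a$;
5. **while** $|V|<k$ **do**
6. &emsp; *pick* an arm $a\notin V$ with the lowest *price* $c_aN_a/(S_a+h)$, breaking ties arbitrarily;
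7. &emsp; **if** $S_a=R$ **then** add $a$ to $V$;
8. &emsp; **else** pull $a$, add 1 to $N_a$, and add the reward to $S_a$;
9. **return** $V$;

The counters $N_a$ and $S_a$ record the pulls and successes of arm $a$. Line 6 credits every arm with $h$ free successes. This credit only has to protect the best $k$ arms from bad luck, so it involves $\ln(2k/\delta)$. The quota $R$ at Line 7 has to guard against good luck in any of the $n$ arms, so it involves $\ln(2n/\delta)$.

**Remark.** The discounts cannot be dropped. Without them, if all means equal 1, the arms advance in lockstep and the cost is $nR=\Theta(\frac n{\epsilon^2}\log\frac n\delta)$.

**Theorem 1** *PQ-AS solves $k$-AS, and its expected cost is at most*

$$2625\,\frac{n}{\epsilon^2\,\theta_k(B)}\ln\frac{2k}{\delta}.$$

The expectation is over all runs, including those that err. The proof needs only $\epsilon<1$, $\delta\le\frac12$ and $k\le n$, and we have not optimized the constant. In the range of Problem 1, the bound is tight up to a constant factor.

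**Theorem 2** *Let $\mu\in(0,\frac14]$. For every algorithm that solves $k$-AS, some instance with $\theta_k(B)=\mu$ forces an expected cost of at least*

$$\frac1{512}\,\frac{n}{\epsilon^2\,\theta_k(B)}\ln\frac k\delta.$$

## 3 Related Work

The ingredients of PQ-AS have precedents. Sampling until a fixed number of successes is a classical way to obtain relative error; see the stopping rule of Dagum et al. [3]. Apart from the discount, the reciprocal of our price is an inflated sample mean, of the kind studied by Cowan and Katehakis [2]. The lil'UCB algorithm [8] also follows an optimistic index and accepts an arm that has been sampled heavily enough.

Two lines of work are closest to ours. Li, Fan and Hong [14, 15] analyze greedy selection through the extreme value of a running average and the times at which the other arms cross it. Lemmas 1(c) and 2 take this viewpoint. Their optimality results concern a fixed budget, and assume a gap or a bounded number of good arms. Jin et al. [9, 10] give optimal additive algorithms, and the streaming algorithm in [10] overcomes near ties by drawing the margin of each comparison at random from two values. Our discount serves the same purpose, but is drawn once per arm, before any sampling.

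Hassidim et al. [7] handle near ties by adding a random subset of arms to the survivors of an elimination stage. Using a random sample to exclude most candidates goes back at least to Floyd and Rivest [6]. Our count of the remaining candidates is the waiting-time argument familiar from Karger et al. [12]. What we add is a combination of these ideas in which both the rounds and the search for $\theta_k(B)$ disappear.

---

# Appendix

## Organization

Appendix A states the two textbook facts that we use. Appendix B.1 studies one arm in isolation, B.2 deduces Theorem 1, and B.3 proves Theorem 2.

## A Probabilistic Tools

**Proposition 1** (see, e.g., [4])

- *(Ville's inequality) If $(G_t)_{t\ge0}$ is a nonnegative supermartingale with $G_0=1$, then $\Pr[\exists t: G_t\ge x]\le1/x$ for every $x>0$.*
- *(Wald's identity) If $X_1,X_2,\dots$ are i.i.d. and integrable, and $\sigma$ is a stopping time with finite mean, then $\mathbb E[X_1+\dots+X_\sigma]=\mathbb E[X_1]\,\mathbb E[\sigma]$.*

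We also note that a Bernoulli variable $X$ with mean $\theta$ satisfies, for every $u>0$,

$$\mathbb E[u^X]=1+\theta(u-1)\le e^{\theta(u-1)}.\tag{1}$$

## B Analysis of Top-$k$ Arm Selection

### B.1 Analysis of a Single Arm

Imagine that the infinite reward sequence of each arm is drawn in advance, independently of the discounts. Let $s_a(t)$ count the successes among the first $t$ rewards of arm $a$, and let $\tau_a$ be the first $t$ with $s_a(t)=R$. Then $\mathbb E[\tau_a]=R/\theta_a<\infty$. PQ-AS pulls $a$ at most $\tau_a$ times, so it halts almost surely.

Define

$$z_a(t)=\frac{\theta_a\,t}{s_a(t)+h},\qquad Z_a=\max_{0\le t\le\tau_a}z_a(t).$$

Let $\sigma_a$ be the first $t$ such that $z_a(t)>1-\eta$ or $t=\tau_a$, and put $Y_a=s_a(\sigma_a)$. Both $Z_a$ and $Y_a$ depend only on the rewards of arm $a$. Line 2 ensures that $\eta h=L\ge1$ and $h\le\eta R$.

**Lemma 1** *Every arm $a$ satisfies:*

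*(a) $\Pr[Z_a>1+\lambda]\le e^{-\lambda h}$ for all $\lambda>0$. In particular, $\Pr[Z_a>1+\eta]\le\frac{\delta}{2k}$.*

*(b) $\Pr[Z_a<1-2\eta]\le\frac{\delta}{2n}$.*

*(c) $\mathbb E[Y_a]\le h/\eta$.*

*Proof*: We omit the subscript $a$.

(a) Put $G_t=\exp\big(\lambda\big(\frac{\theta t}{1+\lambda}-s(t)\big)\big)$. Since $e^{-\lambda}-1\le-\frac{\lambda}{1+\lambda}$, inequality (1) with $u=e^{-\lambda}$ shows that $G_t$ is a supermartingale. If $z(t)>1+\lambda$, then $G_t>e^{\lambda h}$. Now apply Ville's inequality.

(b) Let $t=\lfloor(1-\eta)R/\theta\rfloor$ and $u=1/(1-\eta)$, so that $\theta t(u-1)\le\eta R$. By Markov's inequality and (1),

$$\Pr[\tau\le t]=\Pr[s(t)\ge R]\le u^{-R}e^{\theta t(u-1)}\le\big((1-\eta)e^{\eta}\big)^R\le e^{-\eta^2R/2}\le\frac{\delta}{2n}.$$

If $\tau>t$, then $Z\ge\frac{\theta\tau}{R+h}\ge\frac{1-\eta}{1+\eta}\ge1-2\eta$.

(c) We have $\sigma\ge1$ and $z(\sigma-1)\le1-\eta$, so $\theta\sigma\le1+(1-\eta)(Y+h)$. Wald's identity applies because $\sigma\le\tau$. Together with $\eta h\ge1$, it gives

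$$\mathbb E[Y]=\theta\,\mathbb E[\sigma]\le(1-\eta)\,\mathbb E[Y]+h.$$

Since $\mathbb E[Y]\le R$ is finite, rearranging proves the claim. □

### B.2 Correctness and Sample Complexity

**Analysis of the Queue.** After $t$ pulls, the price of arm $a$ is $c_az_a(t)/\theta_a$. It therefore never exceeds the *peak*

$$P_a=c_aZ_a/\theta_a.$$

**Lemma 2** *In every run of PQ-AS:*

*(a) If arm $b$ is returned and arm $a$ is not, then $P_b\le P_a$.*

*(b) For any set $A$ of $k$ arms, every pick is made at a price of at most $\max_{a\in A}P_a$.*

*Proof*: (a) Arm $b$ is picked at each of the counts $N_b=0,1,\dots,\tau_b$, so at some moment it is picked at price $P_b$. At that moment $a$ is also available, at a price of at most $P_a$.

(b) While $|V|<k$, some arm of $A$ is available. □

**Correctness of PQ-AS.**

**Lemma 3** *The output of PQ-AS is correct with probability at least $1-\delta$.*

*Proof*: By Lemma 1(a), (b) and a union bound, with probability at least $1-\delta$ we have $Z_a\le1+\eta$ for each of the best $k$ arms and $Z_b\ge1-2\eta$ for every arm. (Ties between means are broken in a fixed way.) Assume this, and fix $i\le k$.

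If $V$ contains the best $i$ arms, then $\theta_i(V)=\theta_i(B)$. Otherwise, let $a$ be one of them that is missing. By Lemma 2(a), every $b\in V$ satisfies

$$\frac{(1-2\eta)^2}{\theta_b}\le P_b\le P_a\le\frac{1+\eta}{\theta_i(B)}.$$

Hence all $k$ arms of $V$ have mean at least $(1-5\eta)\,\theta_i(B)=(1-\epsilon)\,\theta_i(B)$. □

**Sample Complexity of PQ-AS.** We bound the number of pulls per success, then the number of successes, and multiply.

**Lemma 4** *The expected cost of PQ-AS is at most $105\,nL/(\eta^2\theta_k(B))$.*

*Proof*: Number the arms so that $\theta_1\ge\dots\ge\theta_n$. Below, $N_a$ and $S_a$ denote the final values of the counters.

*Pulls per success.* Let $M=\max_{a\le k}Z_a/\theta_k$. By Lemma 2(b) with $A=\{1,\dots,k\}$, every pull is made at a price of at most $M$. Applying this to the last pull of arm $a$, if there is one, and using $c_a\ge\frac12$, we get

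$$N_a\le1+2M(S_a+h).\tag{2}$$

Integrating the tail bound of Lemma 1(a) gives

$$\theta_k\,\mathbb E[M]\le1+\eta+k\int_\eta^\infty e^{-\lambda h}\,d\lambda=1+\eta+\frac{\delta}{2h}\le2.\tag{3}$$

*Number of successes.* Call an arm $b>k$ a *blocker* if it is discounted and $Z_b\le1+\eta$. These events are independent, and each has probability at least $p/2$ by Lemma 1(a). Let $J$ be the index of the $k$-th blocker, or $J=n$ if there are fewer than $k$. Then $J-k$ is stochastically dominated by the waiting time for $k$ heads of a coin with bias $p/2$. Thus $\mathbb E[J]\le k+2k/p$.

Suppose that $a>J$ is not discounted. Then there are $k$ blockers with means at least $\theta_a$, and each of them has peak at most

$$(1-2\eta)(1+\eta)/\theta_a\le(1-\eta)/\theta_a.$$

By Lemma 2(b), arm $a$ is picked only at counts $t$ with $z_a(t)\le1-\eta$. Hence $N_a\le\sigma_a$ and $S_a\le Y_a$. For all other arms we use $S_a\le R$. With $D$ denoting the number of discounted arms,

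$$\sum_a(S_a+h)\;\le\;H:=nh+(J+D)R+\sum_{a>k}Y_a.$$

The choice of $p$ gives $\mathbb E[J+D]\le k+2k/p+np\le4\sqrt{nk}$. Since $L\ge1$ and $1+\ln x\le2\sqrt x$,

$$R\le\frac3{\eta^2}\Big(L+\ln\frac nk\Big)\le\frac{6L}{\eta^2}\sqrt{\frac nk}.$$

Combining these with Lemma 1(c), we obtain

$$\mathbb E[H]\le nh+\frac{24\,nL}{\eta^2}+\frac{nh}{\eta}\le\frac{26\,nL}{\eta^2}.\tag{4}$$

*The product.* The variable $M$ is a function of the rewards of arms $1,\dots,k$. The variable $H$ is a function of the discounts and of the rewards of the other arms. So $M$ and $H$ are independent, and (2), (3) and (4) give

$$\mathbb E\Big[\sum_aN_a\Big]\le n+2\,\mathbb E[M]\,\mathbb E[H]\le\frac{105\,nL}{\eta^2\theta_k}.\qquad\square$$

Since $\eta=\epsilon/5$, Lemmas 3 and 4 together are Theorem 1.

### B.3 Lower Bound

We turn to Theorem 2. Fix an algorithm that solves $k$-AS. Let $V$ be its output and $N_j$ the number of times it pulls arm $j$.

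**Hard Instances.** We use the family of [1]. Put $\theta=\mu/(1+4\epsilon)$ and $\theta'=(1+8\epsilon)\theta\le\frac12$. Fix an arm $a^*$, and let $U=B\setminus\{a^*\}$. For $I\subseteq U$, the instance $\Theta_I$ gives mean $\theta'$ to the arms of $I$, mean $\mu$ to $a^*$, and mean $\theta$ to the rest. Write $\Pr_I$ and $\mathbb E_I$ for probability and expectation on this instance.

As $\epsilon<\frac14$, we have $(1-\epsilon)\theta'>\mu$ and $(1-\epsilon)\mu>\theta$. Consequently:

- if $|I|=k-1$, then $\theta_k(B)=\mu$ and the only correct answer is $I\cup\{a^*\}$;
- if $|I|=k$, then the only correct answer is $I$.

Let $Q$ be the largest expected cost over the instances with $|I|=k-1$. We may assume that $Q<\infty$. By $\ln y\le y-1$, the divergence between the two Bernoulli laws satisfies

$$d:=\theta\ln\frac\theta{\theta'}+(1-\theta)\ln\frac{1-\theta}{1-\theta'}\le\frac{(\theta'-\theta)^2}{\theta'(1-\theta')}\le128\,\epsilon^2\mu.\tag{5}$$

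**Raising One Arm.**

**Lemma 5** *If $|I|=k-1$ and $j\in U\setminus I$, then*

$$d\;\mathbb E_I[N_j]\;\ge\;(1-\delta)\ln\frac k\delta\;-\;\frac k\delta\,\Pr\nolimits_{I\cup\{j\}}\big[V=I\cup\{a^*\}\big].$$

*Proof*: A *history* lists the pulls, the rewards and the output of a finished run. Let $\Lambda$ be the logarithm of the ratio of its probabilities under $\Theta_I$ and $\Theta_{I\cup\{j\}}$. The algorithm's own random choices cancel in this ratio, as do the rewards of all arms except $j$. Under $\Theta_I$, each pull of $j$ adds to $\Lambda$ a bounded term with conditional mean $d$. Since $Q<\infty$, it follows that $\mathbb E_I[\Lambda]=d\,\mathbb E_I[N_j]$.

Let $\mathcal E$ be the event $V=I\cup\{a^*\}$, and put $f=1+\frac k\delta\mathbf 1_{\mathcal E}$. Apply $\ln y\le y-1$ to $y=fe^{-\Lambda}$, and then sum over histories:

$$\mathbb E_I[\ln f]-\mathbb E_I[\Lambda]\le\mathbb E_I[fe^{-\Lambda}]-1\le\mathbb E_{I\cup\{j\}}[f]-1=\frac k\delta\Pr\nolimits_{I\cup\{j\}}[\mathcal E].$$

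Finally, $\Pr_I[\mathcal E]\ge1-\delta$ implies $\mathbb E_I[\ln f]\ge(1-\delta)\ln\frac k\delta$. □

**Averaging.** Average Lemma 5 over a uniformly random pair $(I,j)$.

- Given $I$, the arm $j$ is uniform among $n-k$ arms. So $\mathbb E_I[N_j]$ averages to at most $Q/(n-k)\le2Q/n$.
- Given $I\cup\{j\}$, the arm $j$ is uniform among its $k$ members. The $k$ resulting sets $I\cup\{a^*\}$ are distinct wrong answers for $\Theta_{I\cup\{j\}}$. So the probability in Lemma 5 averages to at most $\delta/k$.

Using $\delta<\frac1{48}$, we conclude that

$$\frac{2dQ}{n}\ge(1-\delta)\ln\frac k\delta-1\ge\frac12\ln\frac k\delta.$$

By (5), $Q\ge\frac{n}{512\,\epsilon^2\mu}\ln\frac k\delta$, which proves Theorem 2. □
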